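\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\let\epsilon\varepsilon
\let\phi\varphi
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\TV}{{\rm\scriptscriptstyle TV}}
\newcommand{\KL}{D_{\rm KL}}
\allowdisplaybreaks

\title{How Large must a Transformer be to Predict\\ Noisy Non-Markovian Data?}
\author{Claude}
\date{Autonomous unpublished manuscript}

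\begin{document}
\maketitle

\begin{abstract}
Optimally trained Transformers are known to predict noisy observations of a stationary ergodic source with vanishing excess loss, but the known construction has a width that is exponential in the context length. This paper determines, in terms of the memory of the source, when such a cost can be avoided. We consider latent sources whose dependence on the symbols more than $j$ steps back is $O(j^{-a})$, and which have next-symbol models of polynomial size in the absence of noise. We first show that no memoryless channel lengthens the memory: for $a\neq1/2$, a context of length $M$ loses $O(M^{-2a})$ nats, and this rate is sharp. We then construct a Transformer whose width is exponential only in $\sum_{j\leq M}j^{-2a}$. For $a\geq1/2$ and every channel, it follows that the excess loss of an optimally trained Transformer decays as a power of its size and of the number of samples. For $a<1/2$, size $\Sigma$ gives excess loss $O((\log\Sigma)^{-2a/(1-2a)})$. The threshold is sharp under standard cryptographic assumptions. For each $a<1/2$ we give one source that obeys a power law without noise, and obeys none under arbitrarily small bit-flip noise if one-way functions exist. If exponentially secure pseudorandom generators exist, the logarithmic rate is exact for this source.
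\end{abstract}

\section{Introduction}\label{sec:introduction}

Suppose that a sequence with long memory can be predicted by a small network. Can it still be predicted by a small network when we only see it through noise? Without noise, prediction amounts to evaluating one conditional distribution. With noise, one has to average this distribution over exponentially many latent histories.

\citet{akman2026} study next-token prediction in this setting. For a stationary ergodic latent source and a memoryless channel, they prove that the error of an optimally trained Transformer vanishes as the context, the data and the quantization levels grow. They do not obtain a rate for such sources. Moreover, their Transformer stores a table with one entry for each context, so a context of $M$ tokens from an alphabet of size $R$ costs width $R^M$. If the loss due to truncating the context decays as a power of $M$, then the resulting guarantee decays only as a power of the logarithm of the model size. This leaves open whether a Transformer can compress the table, which is the reason for training one in the first place.

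In this paper, we answer the question in terms of the \emph{memory exponent} $a$ of the latent source. The cost of noise is governed by the information that the latent past carries about the next $M$ latent symbols. This information is bounded when $a>1/2$, at most logarithmic in $M$ when $a=1/2$, and at most of order $M^{1-2a}$ when $a<1/2$. We show that a width exponential in these bounds is enough, up to polynomial factors, whatever the channel is. Under a cryptographic assumption, it is also necessary in the worst case.

\subsection{Related Works}

\subsubsection*{Transformers and latent sources}
\citet{hu2024} show that Transformers of logarithmic depth can filter hidden Markov models. Methods that carry the full belief vector do not give small networks here, since a latent memory of length $M$ over an alphabet $S$ has $|S|^M$ states. \citet{song2026} studies the state and context needed to forecast targets with algebraically decaying predictor coefficients. \citet{merrill2023} simulate Transformers of logarithmic precision by threshold circuits, which motivates our way of measuring the complexity of the latent source.

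\subsubsection*{Filter stability and memory in prediction}
For Markov signals, \citet{boyen1998} contract the relative entropy between two filters, and \citet{mcdonald2020} contract their total variation distance. We use the argument of Boyen and Koller as one step. \citet{sharan2018} bound the loss of a finite window by averaging mutual information over window lengths. We use their argument for $a\leq1/2$; it cannot give a power better than $1/M$.

The value $a=1/2$ is a classical boundary for chains with infinite memory. Square-summable variations imply uniqueness of the stationary law \citep{johansson2003}, and no higher power does \citep{berger2018}. \citet{gallesco2020} obtain mixing rates for non-summable variations in the absence of observations. Results on noisy or coarse observations of such chains \citep{chazottes2009,redig2010,piraino2019} are uniform over observation sequences, and for power-law variations they need $a>1$ or more. \citet{johansson2016} show that uniform forgetting can fail at $a=1$. Our estimate is in mean square, holds for all $a>1/2$, and loses nothing in the exponent.

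\subsubsection*{Particle methods and hardness of inference}
Our Transformer runs a divide-and-conquer particle method \citep{lindsten2017}, in the form used by \citet{corenflos2022} for Markov signals. Their polynomial error bound assumes uniformly bounded normalized weights, which we do not have. \citet{golowich2026} analyze sequential particle filters for language models through $\chi^2$-divergences between the target and the intermediate distributions. Our analysis is also a second-moment one. By averaging over the observations, we obtain a bound on the tree that involves the latent law alone.

\citet{gupta2024} use one-way functions to show that posterior sampling can be intractable for a prior that is easy to sample. The gap between entropy and efficient predictability is the next-block pseudoentropy of \citet{haitner2013}, and seeding pseudorandomness from earlier tokens appears in watermarking \citep{christ2024}. Our lower bound realizes such a gap in a single stationary source with a prescribed memory exponent, at a rate that matches the upper bound.

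\subsection{Contributions}

Our results are summarized below. The table gives the resources that suffice for an excess loss of $\epsilon$ nats, under an arbitrary channel, when the latent source has models of polynomial size (Definition~\ref{def:Polynomial}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Memory exponent & Context length & Model size and number of samples\\
\hline
$a>1/2$ & $O(\epsilon^{-1/(2a)})$ & $\mathrm{poly}(1/\epsilon)$\\
$a=1/2$ & $O(\epsilon^{-1}\log(1/\epsilon))$ & $\mathrm{poly}(1/\epsilon)$\\
$a<1/2$ & $O(\epsilon^{-1/(2a)})$ & $\exp\big(O(\epsilon^{-(1-2a)/(2a)})\big)$\\
\hline
\end{tabular}
\end{center}
The context lengths are optimal, up to the logarithm at $a=1/2$ (Theorem~\ref{thm:Context}). The model size in the last row cannot be made polynomial if one-way functions exist, and its exponent is optimal under exponential hardness (Theorem~\ref{thm:Threshold}). All upper bounds are unconditional.

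The analysis has three ingredients: (i) a filter stability theorem for signals with infinite memory, with constants that do not depend on the channel (Theorem~\ref{thm:Stability}); (ii) an error bound for a particle filter of logarithmic depth, again independent of the channel (Theorem~\ref{thm:Tree}); and (iii) a source whose hidden seeds are easy to read from the clean data but are masked by noise (Appendix~\ref{app:Hard}).

\section{The Context Needed for Noisy Observations}\label{sec:Memory}

Let $S$ be a finite alphabet, and let $\{Z_r\}_{r\in\ZZ}$ be a stationary $S$-valued process with
\[
\Pr(Z_{r+1}=z\mid Z_{\leq r})=g(z\mid Z_{\leq r}).
\]
Given this process, the tokens $Y_r\sim Q(\,\cdot\mid Z_r)$ are independent and take values in a set $\YY$ with $R$ elements. The channel $Q$ is arbitrary; we only discard tokens that no symbol can emit. We write $\nu Q$ for the law of the output when the input has law $\nu$.

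\begin{assumption}\label{a:Source}
There are constants $a,A,\gamma>0$ such that:
\begin{itemize}
\item[(S1)] $g(z\mid x)\geq\gamma$ for every $z\in S$ and every past $x$.
\item[(S2)] $\|g(\,\cdot\mid x)-g(\,\cdot\mid x')\|_\TV\leq A(j+1)^{-a}$ whenever $x$ and $x'$ end in the same $j\geq0$ symbols.
\end{itemize}
\end{assumption}

This assumption holds throughout. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $(a,A,\gamma)$ and may change from line to line. Note that $|S|\leq1/\gamma$.

\begin{definition}
The \emph{excess loss} of a predictor $\sT$ with context length $M$ is
\[
\cE(\sT):=\EE\,\KL\big(\Pr(Y_1\in\cdot\mid Y_{\leq0})\,\big\|\,\sT(\,\cdot\mid Y_{-M+1:0})\big).
\]
The \emph{memory gap} $\Delta_M$ is the minimum of $\cE$ over all such predictors.
\end{definition}

Thus $\cE(\sT)$ is the cross-entropy of $\sT$ minus the entropy rate $H_\infty$ of the tokens. By Pinsker's inequality, the expected total variation error of $\sT$ is at most $\sqrt{\cE(\sT)/2}$. Two sequences appear in all of our bounds:
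\[
E_M:=\sum_{j=1}^{M+1}j^{-2a},\qquad
\epsilon_M:=\begin{cases}M^{-2a},&a\neq1/2,\\ M^{-1}\log(2M),&a=1/2.\end{cases}
\]

\subsection{Filter stability when $a>1/2$}

We state the stability result over a finite horizon, where stationarity plays no role.

\begin{definition}
A \emph{chain of horizon $n$} is a sequence $g=(g_1,\ldots,g_n)$, where $g_t$ is a stochastic kernel on $S$ given $S^{t-1}$. It belongs to $\GG(a,A,\gamma)$ if every $g_t$ satisfies (S1) and (S2). We write $\Pr_g$ and $\EE_g$ for the joint law of $(Z_{1:n},Y_{1:n-1})$ and its expectation, and we set
\[
\pi_g(z):=\Pr\nolimits_g(Z_n=z\mid Y_{1:n-1}),\qquad
\eta_t(g,g'):=\max_{x\in S^{t-1}}\|g_t(\,\cdot\mid x)-g'_t(\,\cdot\mid x)\|_\TV .
\]
\end{definition}

\begin{theorem}\label{thm:Stability}
Let $a>1/2$, and let $g,g'\in\GG(a,A,\gamma)$ have horizon $n$ and satisfy $\eta_t(g,g')\leq At^{-a}$ for all $t$. Then, for every channel and every $z\in S$,
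\[
\EE_g|\pi_g(z)-\pi_{g'}(z)|^2\leq Cn^{-2a}.
\]
\end{theorem}

The hypothesis holds for one source started from two different pasts. After enlarging $A$, it also allows an error of order $n^{-a}$ in the kernel at every step. The theorem says that the $n$ errors do not accumulate.

\subsection{Finite-window predictors}

\begin{definition}\label{def:Model}
An \emph{$M$-model} of the source is a stochastic kernel $\hat g\geq\gamma$ on $S$ given $S^M$ such that $\|g(\,\cdot\mid x)-\hat g(\,\cdot\mid w)\|_\TV\leq A(M+1)^{-a}$ whenever the past $x$ ends in $w$.
\end{definition}

Fix a symbol $*\in S$. Replacing all but the last $M$ symbols of the past by $*$ always gives an $M$-model. Conversely, an $M$-model defines a chain of any horizon $m+1\leq M+1$, also denoted by $\hat g$, by padding short histories on the left with $*$. We write $\hat\pi_m(\,\cdot\mid y_{1:m})$ for the law of $Z_{m+1}$ given $Y_{1:m}=y_{1:m}$ under this chain. Applied to the last $m$ tokens, $\hat\pi_mQ$ is a predictor.

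\begin{proposition}\label{prop:Window}
For every $M$-model and every channel, there is $m\in\{1,\ldots,M\}$ such that $\cE(\hat\pi_mQ)\leq C\epsilon_M$.
\end{proposition}

\begin{theorem}\label{thm:Context}
For every channel, $\Delta_M\leq C\epsilon_M$. Conversely, let $\gamma\leq1/(2|S|)$, and let $Q$ be any channel whose rows are not all equal. Then for every $M$ there is a source satisfying Assumption~\ref{a:Source} with $\Delta_M\geq c_QM^{-2a}$, where $c_Q>0$ does not depend on $M$.
\end{theorem}

Since the channel is arbitrary, it may include a quantizer. The next result therefore transfers all of our upper bounds to the continuous observations of \citet{akman2026}. The additional error does not grow with the context.

\begin{proposition}\label{prop:Tokens}
Let the raw observations $O_r$ take values in a compact metric space, with conditional densities $\psi(\,\cdot\mid Z_r)\geq q_{\min}>0$ with respect to a probability measure $\mu$. Suppose that these densities are $L_\psi$-Lipschitz. Let $Y_r$ be the cell containing $O_r$ in a finite partition into cells of positive measure and diameter at most $2/s$. Let $\Xi_s$ spread the mass of each token over its cell in proportion to $\mu$. Then every predictor $\sT$ with context length $M$ satisfies
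\[
\sup_{r\geq M}\EE\,\KL\big(\Pr(O_{r+1}\in\cdot\mid O_{0:r})\,\big\|\,\Xi_s\sT(\,\cdot\mid Y_{r-M+1:r})\big)\leq\cE(\sT)+\frac{4L_\psi^2}{q_{\min}s^2}.
\]
\end{proposition}

\section{Transformers and Their Optimal Training}\label{sec:Transformers}

\subsection{The Architecture and the Loss}

We use the one-head layers of \citet{akman2026}. The token $v$ at position $i\leq M$ is embedded as $x^i=E_E(v,i)\in\RR^d$. Each of the $T$ layers has its own weights and applies the map
\[
x^i\longmapsto W_W\,\sigma(W_Ax^i+W_b)+\frac{\sum_{j=1}^Me^{\langle W_Qx^i,W_Kx^j\rangle}W_Vx^j}{\sum_{j=1}^Me^{\langle W_Qx^i,W_Kx^j\rangle}},
\]
after which every coordinate is clipped to $[-d,d]$. Here $\sigma$ is {\tt ReLU}, the hidden width is $2d$, and the attention matrices are $d\times d$. The prediction is $\mathrm{softmax}(E_Ux^M)$, computed after the last layer. All entries of the weights, including those of $E_E$ and $E_U$, lie in the grid $d^{-1}\ZZ\cap[-d,d]$. We denote this finite class by $\cT(M,T,d)$ and call $MTd$ its \emph{size}.

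The data set consists of $K$ independent copies of $(Y_{1:M},Y_{M+1})$. An \emph{optimally trained} Transformer $\sT^*$ is a minimizer of the empirical cross-entropy over $\cT(M,T,d)$. Akman et al.\ also round the states to a grid, so that a minimizer can be computed by dynamic programming. Our construction has integer states, so our upper bounds remain valid under rounding to any grid in $[-d,d]^d$ that contains its integer points.

\subsection{The Complexity of the Latent Source}

Even without noise, a small network can predict only a source that has some structure. We measure this structure with threshold circuits. A \emph{threshold circuit} has gates $\mathbf 1\{\sum_iw_ib_i\geq w_0\}$ with integer weights. Its size is an upper bound on both the number of gates, including the inputs, and the absolute values of the weights.

\begin{definition}\label{def:Polynomial}
An $M$-model has \emph{size $\Sigma_0$ and depth $T_0$} if its values are binary fractions whose digits are computed from $w\in S^M$ by a threshold circuit of size $\Sigma_0$ and depth $T_0\geq1$. The source is \emph{polynomial} if there is $c_0$ such that, for every $M$, it has an $M$-model of size at most $(2M)^{c_0}$.
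\end{definition}

For example, let $g_k$ be any next-symbol model with context $2^k$ that can be evaluated in time polynomial in its context, such as a Transformer of polynomial size. Mix the $g_k$ with weights $O(2^{-ak})$, and give positive weight to the uniform law. This gives a polynomial source with exponent $a$, for suitable $A$ and $\gamma$. Logistic autoregressions with coefficients $O(j^{-1-a})$ are another example.

\section{Construction of a Transformer without a Table of Contexts}\label{sec:Construction}

By Proposition~\ref{prop:Window}, it is enough to approximate $\hat\pi_m$, which is an average over $|S|^m$ latent paths. We replace these paths by $N$ particles, and we build the particles in $O(\log m)$ parallel rounds.

\subsection{The Tree Particle Filter}

Split $\{1,\ldots,m\}$ recursively into two nearly equal intervals. This gives a binary tree with $2m-1$ nodes. Let $P$ be a positive law on $S^m$. For each node $I$, let $P_I$ be a positive law on $S^I$, equal to $P$ at the root. Given tokens $y_{1:m}$, we attach particles $\xi_I^1,\ldots,\xi_I^N\in S^I$ to each node.
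\begin{itemize}
\item[(P1)] At a leaf $I=\{t\}$, draw them independently with probabilities proportional to $P_I(z)Q(y_t\mid z)$.
\item[(P2)] At a node $I$ with children $I'$ and $I''$, draw them independently from the $N^2$ concatenations $(z',z'')=(\xi^i_{I'},\xi^j_{I''})$, with probabilities proportional to
\[
w_I(z',z''):=\frac{P_I(z',z'')}{P_{I'}(z')P_{I''}(z'')}.
\]
\end{itemize}
For each node, choose any positive law $\nu_I$ on the coordinates outside $I$, and set
\[
\chi:=\max_I\sum_{z\in S^m}\frac{P(z)^2}{P_I(z_I)\,\nu_I(z_{I^c})}.
\]
This measures how much the latent law changes when one interval is cut loose from the rest. The next theorem needs no assumption on the memory of $P$.

\begin{theorem}\label{thm:Tree}
Let $Z_{1:m}\sim P$, and run the filter on its observations $Y_{1:m}$ through any channel. For every $f:S^m\to[0,1]$, the particles $\xi^1,\ldots,\xi^N$ at the root satisfy
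\[
\EE\,\Big|\frac1N\sum_{i=1}^Nf(\xi^i)-\EE[f(Z_{1:m})\mid Y_{1:m}]\Big|\leq4m\sqrt{\chi/N}.
\]
\end{theorem}

\begin{lemma}\label{lem:Cut}
Let $\hat g$ be an $M$-model and let $m\leq M$. For each interval $I$, let $P_I$ be the law of the first $|I|$ symbols of the chain $\hat g$, placed on $I$. Then the laws $\nu_I$ can be chosen so that $\chi\leq e^{CE_M}$.
\end{lemma}

\subsection{The Approximation Theorem}

We now freeze the randomness of the filter into the weights of a Transformer.

\begin{theorem}\label{thm:Approximation}
Suppose that the source has an $M$-model of size $\Sigma_0$ and depth $T_0$, and let
\begin{equation}\label{eq:Size}
T\geq CT_0\log(2M),\qquad d\geq(2MR\Sigma_0)^Ce^{CE_M}.
\end{equation}
Then, for every channel, there is $\sT\in\cT(M,T,d)$ with $\cE(\sT)\leq C\epsilon_M$.
\end{theorem}

In particular, if $a\geq1/2$ and the latent models have polynomial size and bounded depth, then depth $O(\log M)$ and polynomial width suffice. The table of contexts has depth $M+1$ and width $R^M$.

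\section{Main Results: Scaling of Trained Transformers}\label{sec:Main}

\subsection{The Unified Bound}

\begin{theorem}\label{thm:Unified}
Under the hypotheses of Theorem~\ref{thm:Approximation}, for every channel and every $\delta\in(0,1)$, an optimally trained Transformer satisfies, with probability at least $1-\delta$,
\[
\cE(\sT^*)\leq\underbrace{C\epsilon_M}_{\text{memory and architecture}}+\underbrace{Cd^4\sqrt{\frac{T\log(2d/\delta)}{K}}}_{\text{sample complexity}}.
\]
\end{theorem}

Training uses only the noisy tokens. It has no access to the latent symbols, their model or the channel.

\subsection{The Threshold at $a=1/2$}

Let $\cE^*(\Sigma)$ be the least excess loss of a Transformer of size at most $\Sigma$. For the lower bounds on $\cE^*$, we use one of two standard hypotheses.

\begin{assumption}\label{a:Crypto}
For every integer $q\geq2$, there is a map $G:\{\pm1\}^\lambda\to\{\pm1\}^{\lambda^q}$, computable in time polynomial in $\lambda$, whose output on a uniform seed cannot be distinguished from a uniform string, for all large $\lambda$,
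\begin{itemize}
\item[(H1)] by Boolean circuits of any fixed polynomial size with any fixed inverse polynomial advantage; or
\item[(H2)] by Boolean circuits of size $2^{c\lambda}$ with advantage $2^{-c\lambda}$, for some $c=c(q)>0$.
\end{itemize}
\end{assumption}

By \citet{hastad1999}, (H1) holds if some function is one-way against circuits of polynomial size.

\begin{theorem}\label{thm:Threshold}
The following hold for all large $\Sigma$. In (i) and (ii), the constants may also depend on $c_0$ and $R$.
\begin{itemize}
\item[(i)] If $a\geq1/2$, then $\cE^*(\Sigma)\leq C\Sigma^{-c}$ for every polynomial source and every channel.
\item[(ii)] If $a<1/2$, then $\cE^*(\Sigma)\leq C(\log\Sigma)^{-2a/(1-2a)}$ for every polynomial source and every channel.
\end{itemize}
In both cases, an optimally trained Transformer of size at most $\Sigma$ attains the bound with probability at least $1-\delta$ once $K\geq\Sigma^{10}\log(2/\delta)$.
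\begin{itemize}
\item[(iii)] Let $0<a<1/2$ and assume (H1). There is a polynomial, stationary and ergodic source on $S=\{\pm1\}^3$ with exponent $a$ and the following property. Let the channel flip each coordinate independently with probability $p$. For $p=0$ we have $\cE^*(\Sigma)\leq C\Sigma^{-c}$, whereas
\[
\cE^*(\Sigma)\geq\Sigma^{-o(1)}\qquad\text{for every fixed }p\in(0,1/4].
\]
Under (H2), the source can be chosen so that, in addition,
\[
\cE^*(\Sigma)=\Theta\big((\log\Sigma)^{-2a/(1-2a)}\big)\qquad\text{for every fixed }p\in(0,1/4].
\]
\end{itemize}
\end{theorem}

\begin{remark}
The lower bounds do not depend on the amount of data or on the training method. They apply to any architecture that can be evaluated by Boolean circuits of size polynomial in its own size. An unconditional proof would require a breakthrough in complexity theory. Indeed, for a polynomial source and a rational channel, $\hat\pi_m$ is a ratio of two $\#\mathsf P$ functions of the model and the tokens. If $\#\mathsf P$ had circuits of polynomial size, Proposition~\ref{prop:Window} would give a power law for every $a$.
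\end{remark}

\section{Conclusion}

We studied the resources that a Transformer needs to predict noisy observations of a source with infinite memory. Noise does not change the worst-case exponent of the required context, but it can change the required size. For $a\geq1/2$, polynomial size and polynomial sample complexity survive every memoryless channel. For $a<1/2$, under standard hardness assumptions, an arbitrarily small amount of noise can turn a power law into a logarithmic one.

Several questions remain. We have not optimized the degrees of our polynomials, and a logarithmic gap remains in the context length at $a=1/2$. Our construction uses attention only to gather the context. Finally, as in \citet{akman2026}, training means global minimization, and we do not show that it can be carried out in polynomial time.

\appendix

\section{Proofs of the Results in Section~\ref{sec:Memory}}

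\subsection{Auxiliary Results}

Let $g$ and $h$ be chains of horizon $n$ that are bounded below by $\gamma$, and put
\[
\Lambda_t:=\prod_{j\leq t}\frac{g_j(Z_j\mid Z_{1:j-1})}{h_j(Z_j\mid Z_{1:j-1})},\qquad\Lambda_0:=1 .
\]
Since the channel is shared, $\Lambda_n$ is the density of $\Pr_g$ with respect to $\Pr_h$. Norms $\|\cdot\|_q$ are taken under $\Pr_h$.

\begin{lemma}\label{lem:Moments}
Suppose that $\sum_t\eta_t(g,h)^2\leq B$. Then:
\begin{itemize}
\item[(i)] $\EE_h\Lambda_t^q\leq e^{C_qB}$ for every $q\in\RR$;
\item[(ii)] $\|\Lambda_t-\Lambda_s\|_q\leq C_{q,B}\big(\sum_{s<j\leq t}\eta_j(g,h)^2\big)^{1/2}$ for every $q\geq2$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\Lambda_j=\Lambda_{j-1}(1+e_j)$. Under $\Pr_h$, the variable $e_j$ has mean zero given $Z_{1:j-1}$. Moreover, $|e_j|\leq\eta_j/\gamma$ and $1+e_j\in[\gamma,1/\gamma]$. On this range, Taylor's theorem gives $(1+e)^q\leq1+qe+C_qe^2$, and (i) follows by induction. By the Burkholder and Minkowski inequalities,
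\[
\|\Lambda_t-\Lambda_s\|_q^2\leq C_q\sum_{s<j\leq t}\|\Lambda_{j-1}e_j\|_q^2 .
\]
Together with (i), this gives (ii).
\end{proof}

Let $u(n)\leq1$ be the supremum of $(\EE_g|\pi_g(z)-\pi_{g'}(z)|^2)^{1/2}$ over all pairs, channels and symbols in Theorem~\ref{thm:Stability}, and set $u(0):=1$. From now on we fix $z$, write $\pi_g$ for $\pi_g(z)$, and put $f:=\mathbf 1\{Z_n=z\}$ and $\cY:=\sigma(Y_{1:n-1})$.

\begin{lemma}\label{lem:Influence}
For $h\in\GG(a,A,\gamma)$ of horizon $n$ and $0\leq k\leq n$,
\[
\big\|\EE_h[f\mid\cY,Z_{1:n-k}]-\pi_h\big\|_2\leq u(k).
\]
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Given $Z_{1:n-k}=x$, the last $k$ symbols form a chain $h^x\in\GG(a,A,\gamma)$, and $\eta_t(h^x,h^{x'})\leq At^{-a}$ by (S2). The conditional expectation in the statement is $\pi_{h^x}$, evaluated on $Y_{n-k+1:n-1}$, at $x=Z_{1:n-k}$. For a fixed $x'$, it is therefore within $u(k)$ in $L^2$ of the $\cY$-measurable variable $\pi_{h^{x'}}$. Its orthogonal projection onto $L^2(\cY)$ is $\pi_h$, which is at least as close.
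\end{proof}

The next lemma is the main estimate. A perturbation spread over $k$ steps costs a factor $\sqrt k$, and it is damped by the forgetting that takes place afterwards. Let
\[
J_i:=\{t\geq1:\ 2^i\leq n+1-t<2^{i+1}\},\qquad 1\leq2^i\leq n.
\]

\begin{lemma}\label{lem:Perturbation}
Let $h\in\GG(a,A,\gamma)$. Let $g$ and $\tilde g$ be chains bounded below by $\gamma$, with $\sum_t\eta_t(g,h)^2\leq B$ and $\sum_t\eta_t(\tilde g,h)^2\leq B$. For every $\theta\in(0,1)$,
\[
\big(\EE_{\tilde g}|\pi_g-\pi_h|^2\big)^{1/2}\leq C_{\theta,B}\sum_iu(2^i-1)^\theta\Big(\sum_{t\in J_i}\eta_t(g,h)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By Bayes' formula, $\pi_g-\pi_h=V/\bar\Lambda$, where
\[
V:=\EE_h[(f-\pi_h)(\Lambda_n-1)\mid\cY],\qquad\bar\Lambda:=\EE_h[\Lambda_n\mid\cY].
\]
Write $\Lambda_n-1=\sum_iD_i$ with $D_i:=\sum_{t\in J_i}(\Lambda_t-\Lambda_{t-1})$. Since $D_i$ is a function of $Z_{1:n+1-2^i}$,
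\[
V=\sum_i\EE_h[F_iD_i\mid\cY],\qquad F_i:=\EE_h[f\mid\cY,Z_{1:n+1-2^i}]-\pi_h.
\]
We have $|F_i|\leq1$, so Lemma~\ref{lem:Influence} gives $\|F_i\|_{2/\theta}\leq\|F_i\|_2^\theta\leq u(2^i-1)^\theta$. Choose $p\in(2,2/\theta)$ and define $q$ by $1/p=\theta/2+1/q$. By H\"older's inequality,
\[
\|V\|_p\leq\sum_iu(2^i-1)^\theta\|D_i\|_q ,
\]
and Lemma~\ref{lem:Moments}-(ii) bounds $\|D_i\|_q$. Finally, let $\tilde\Lambda$ be the density of $\Pr_{\tilde g}$ with respect to $\Pr_h$, and put $r:=p/(p-2)$. By the H\"older and Jensen inequalities,
\[
\EE_{\tilde g}|\pi_g-\pi_h|^2=\EE_h[\tilde\Lambda\,\bar\Lambda^{-2}V^2]\leq\|\tilde\Lambda\|_{2r}\,\|\Lambda_n^{-2}\|_{2r}\,\|V\|_p^2 .
\]
The first two factors are bounded by Lemma~\ref{lem:Moments}-(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Stability}}

Fix $0<\kappa\leq1-1/(2a)$. Put $L:=\lceil n^{1-\kappa}\rceil$ and $m:=\lfloor n/4\rfloor$. Since $u\leq1$, we may assume that $n$ is large enough for $L\leq m$. Constants may depend on the auxiliary exponents, which are eventually chosen in terms of $(a,A,\gamma)$.

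\emph{Step 1: Truncation.} Let $[x]_j$ be the word $x$ with all but its last $j$ symbols replaced by $*$. Define
\[
h_t(\,\cdot\mid x):=\begin{cases}g_t(\,\cdot\mid[x]_L),&t\leq2m,\\ g_t(\,\cdot\mid[x]_{t-1-m}),&t>2m.\end{cases}
\]
Let $h'_t:=g'_t$ for $t\leq L$ and $h'_t:=h_t$ for $t>L$. Truncation preserves (S1) and (S2), so $h,h'\in\GG(a,A,\gamma)$. Moreover,
\begin{equation}\label{eq:Distances}
\max\{\eta_t(g,h),\eta_t(g',h')\}\leq\begin{cases}2AL^{-a},&t\leq2m,\\2Am^{-a},&t>2m.\end{cases}
\end{equation}
We have $nL^{-2a}\leq1$ and $\sum_tt^{-2a}<\infty$. Hence $\sum_t\eta_t^2\leq C$ for every pair among $g,g',h,h'$.

\emph{Step 2: The truncated filters merge quickly.} Let $\ell:=\lfloor m/L\rfloor$ and $X_j:=Z_{(j-1)L+1:jL}$ for $j\leq\ell$. Under both $h$ and $h'$, these blocks form a Markov chain, and the transition kernels are the same. Let $\nu$ and $\nu'$ be two rows of one of these kernels. They are the laws of two chains with $\eta_t\leq At^{-a}$, so $\sum\nu^2/\nu'\leq C$ by Lemma~\ref{lem:Moments}-(i). By the Cauchy--Schwarz inequality,
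\[
1\leq\Big(\sum\nu\wedge\nu'\Big)\Big(\sum\frac{\nu^2}{\nu\wedge\nu'}\Big)\leq(1+C)\sum\nu\wedge\nu'.
\]
Thus any two rows overlap by at least a constant $\delta_0>0$ that does not depend on $L$. Such a kernel contracts relative entropy by the factor $1-\delta_0$ \citep{cohen1993}.

Following \citet{boyen1998}, consider
\[
K_j:=\EE_h\KL\big(\Pr\nolimits_h(X_j\in\cdot\mid Y_{1:jL})\,\big\|\,\Pr\nolimits_{h'}(X_j\in\cdot\mid Y_{1:jL})\big).
\]
By the chain rule, conditioning on the output of a common channel does not increase relative entropy on average. Hence $K_{j+1}\leq(1-\delta_0)K_j$. For the same reason, $K_1$ is at most the relative entropy between the two laws of $X_1$, which is at most $C$ by Lemma~\ref{lem:Moments}-(i).

Given $Z_{1:\ell L}$, the law of the remaining symbols depends only on $X_\ell$, and it is the same under $h$ and $h'$. Indeed, the kernels up to time $2m$ see only $L$ symbols, and the later ones see only the symbols after time $m\geq\ell L$. The chain rule and Pinsker's inequality therefore give $\EE_h|\pi_h-\pi_{h'}|^2\leq K_\ell$. Changing the measure by the Cauchy--Schwarz inequality and Lemma~\ref{lem:Moments}-(i), and using $|\pi_h-\pi_{h'}|\leq1$, we get
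\begin{equation}\label{eq:Merge}
\big(\EE_g|\pi_h-\pi_{h'}|^2\big)^{1/2}\leq CK_\ell^{1/4}\leq Ce^{-cn^\kappa}.
\end{equation}

\emph{Step 3: Improving the exponent.} Call $b\geq0$ \emph{admissible} if $\sup_k(k+1)^bu(k)<\infty$. The value $0$ is admissible. Take an admissible $b$ and $\theta\in(0,1)$, and put $\beta:=\theta b$. Apply Lemma~\ref{lem:Perturbation} to the pairs $(g,h)$ and $(g',h')$, in both cases with $\tilde g=g$. At most two of the sets $J_i$ meet $\{t\leq2m\}$, and these have $2^i>n/4$. Combining \eqref{eq:Distances} and \eqref{eq:Merge}, and taking the supremum over $g,g'$, we obtain
\begin{equation}\label{eq:Bootstrap}
u(n)\leq Ce^{-cn^\kappa}+Cn^{-a}\sum_{2^i\leq n}2^{i(1/2-\beta)}+Cn^{-a+a\kappa+1/2-\beta}.
\end{equation}
Let $b^*$ be the supremum of the admissible exponents, and suppose that $b^*\leq1/2$. We may take $\beta$ arbitrarily close to $b^*$ and $\kappa$ arbitrarily small. Then \eqref{eq:Bootstrap} shows that every exponent below $b^*+a-1/2$ is admissible. This is a contradiction, since $a>1/2$.

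Hence $b^*>1/2$, and we can choose $\beta>1/2$ and then $\kappa$ with $a\kappa\leq\beta-1/2$. The sum in \eqref{eq:Bootstrap} is now bounded, and $u(n)\leq Cn^{-a}$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:Window}}

Let $g^x$ be the chain followed by $Z_{1:M+1}$ given $Z_{\leq0}=x$. By (S2) and Definition~\ref{def:Model},
\begin{equation}\label{eq:Surrogate}
g^x,\hat g\in\GG(a,3A,\gamma),\qquad\eta_t(g^x,\hat g)\leq2At^{-a}\quad(t\leq M+1).
\end{equation}

Suppose that $a>1/2$, and take $m=M$. The law $\nu:=\Pr(Z_{M+1}\in\cdot\mid Y_{\leq M})$ is the conditional expectation, given $Y_{\leq M}$, of $\pi_{g^x}$ at $x=Z_{\leq0}$. By Jensen's inequality and Theorem~\ref{thm:Stability}, $\EE|\nu(z)-\hat\pi_M(z)|^2\leq CM^{-2a}$ for every $z$. Since $\hat\pi_M\geq\gamma$, the claim follows from
\[
\KL(\nu Q\,\|\,\hat\pi_MQ)\leq\KL(\nu\,\|\,\hat\pi_M)\leq\gamma^{-1}\sum_z|\nu(z)-\hat\pi_M(z)|^2 .
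\]

Suppose that $a\leq1/2$. By stationarity and the chain rule, $\sum_{m=0}^M\cE(\hat\pi_mQ)$ is the expected relative entropy of the law of $Y_{1:M+1}$ given $Y_{\leq0}$ with respect to its law under $\hat g$. By convexity and data processing, this is at most $\sup_x\KL(\Pr_{g^x}\|\Pr_{\hat g})$. Relative entropy is at most the logarithm of the second moment of the density, so \eqref{eq:Surrogate} and Lemma~\ref{lem:Moments}-(i) bound it by $CE_M$. Hence some $m\in\{1,\ldots,M\}$ has $\cE(\hat\pi_mQ)\leq CE_M/M\leq C\epsilon_M$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:Context}}

The upper bound follows from Proposition~\ref{prop:Window}. For the converse, put $\theta:=\min\{A,1/2\}(M+1)^{-a}$. Let $Z_r$ copy $Z_{r-M-1}$ with probability $\theta$, and let it be uniform otherwise. This source satisfies Assumption~\ref{a:Source}. It consists of $M+1$ independent interleaved Markov chains, so $Y_1$ is independent of $Y_{-M+1:0}$. Therefore $\Delta_M\geq I(Y_1;Y_{-M})$.

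Choose a token $v$ for which $Q(v\mid Z_0)$ has positive variance $V_Q$; here $Z_0$ is uniform. The events $\{Y_1=v\}$ and $\{Y_{-M}=v\}$ have covariance $\theta V_Q$. By Pinsker's inequality, $I(Y_1;Y_{-M})\geq2\theta^2V_Q^2$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:Tokens}}

Let $\bar\psi(\,\cdot\mid z)$ be the cell-wise $\mu$-average of $\psi(\,\cdot\mid z)$. The relative entropy between these two densities is at most $\int(\psi-\bar\psi)^2/\bar\psi\,\mathrm d\mu\leq4L_\psi^2/(q_{\min}s^2)=:\zeta$. By data processing, the laws of $O_{1:n}$ under the channels $\psi$ and $\bar\psi$ have relative entropy at most $n\zeta$. Writing $H_\mu$ for differential entropy, and $\mu(Y_1)$ for the measure of the cell $Y_1$, this reads
\[
-H_\mu(O_{1:n})+H(Y_{1:n})+n\,\EE\log\mu(Y_1)\leq n\zeta .
\]
By stationarity, $H_\mu(O_{1:n})/n$ converges to $\inf_rH_\mu(O_{r+1}\mid O_{0:r})$. Hence, for every $r$,
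\[
H_\mu(O_{r+1}\mid O_{0:r})\geq H_\infty+\EE\log\mu(Y_1)-\zeta .
\]
The cross-entropy of $\Xi_s\sT$ is $H_\infty+\cE(\sT)+\EE\log\mu(Y_1)$. Subtracting concludes the proof.\hfill$\blacksquare$

\section{Proofs of the Results in Section~\ref{sec:Construction}}

\subsection{Proof of Theorem~\ref{thm:Tree}}

In Steps 1--3, the tokens $y$ are fixed and $\EE$ refers to the sampling. We write $|G|$ for the total mass of a measure $G$.

\emph{Step 1: Unnormalized measures.} Let $\Gamma_I(z):=P_I(z)\prod_{t\in I}Q(y_t\mid z_t)$. Define recursively
\[
\tilde G_I:=\begin{cases}\Gamma_I,&I\text{ is a leaf},\\ w_I\cdot(G_{I'}\otimes G_{I''}),&\text{otherwise},\end{cases}
\qquad G_I:=\frac{|\tilde G_I|}{N}\sum_{i=1}^N\delta_{\xi_I^i}.
\]
Given $\tilde G_I$, the particles at $I$ are independent samples from its normalization. Disjoint subtrees use independent randomness. By induction, $\EE G_I=\EE\tilde G_I=\Gamma_I$. We omit the subscript at the root.

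\emph{Step 2: One node at a time.} Process the nodes in an order in which children precede their parents. At each stage, the maximal processed nodes and the unprocessed leaves form a partition of $\{1,\ldots,m\}$. Consider the measure
\[
\Phi(z):=P(z)\prod_J\frac{G_J(z_J)}{P_J(z_J)},
\]
where $J$ runs over this partition and $G_J$ is read as $\Gamma_J$ at an unprocessed leaf. Initially $\Phi=\Gamma$, and finally $\Phi=G$.

Suppose that $I$ is the next node. Let $H(z_{I^c})$ be the product of the factors outside $I$. It is independent of $(\tilde G_I,G_I)$, and $\EE H=\prod_{t\notin I}Q(y_t\mid z_t)$. Put
\[
U:=\nu_IH,\qquad W(z):=\frac{P(z)}{P_I(z_I)\nu_I(z_{I^c})}.
\]
Processing $I$ changes $\Phi$ from $W\cdot(\tilde G_I\otimes U)$ to $W\cdot(G_I\otimes U)$. Thus $\Phi(f)$ changes by
\[
D_I:=(G_I-\tilde G_I)(\phi),\qquad\phi(z_I):=\sum_{z_{I^c}}U(z_{I^c})W(z)f(z).
\]

\emph{Step 3: The sampling error.} Given $\tilde G_I$ and $U$, the variable $D_I$ has mean zero and variance at most $|\tilde G_I|\,\tilde G_I(\phi^2)/N$. By the Cauchy--Schwarz inequality, $\phi^2\leq|U|\sum_{z_{I^c}}UW^2$. Therefore
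\[
\EE|D_I|\leq N^{-1/2}\,\EE\Big[\big(|\tilde G_I|\,|U|\big)^{1/2}\big((\tilde G_I\otimes U)(W^2)\big)^{1/2}\Big].
\]

\emph{Step 4: Summing over the tokens.} The channel disappears when we sum over $y$:
\[
\sum_y\EE(\tilde G_I\otimes U)(z)=P_I(z_I)\nu_I(z_{I^c})\sum_y\prod_tQ(y_t\mid z_t)=P_I(z_I)\nu_I(z_{I^c}).
\]
The measure on the right has total mass $1$, and the integral of $W^2$ under it is at most $\chi$. The Cauchy--Schwarz inequality for $\sum_y\EE$ now gives $\sum_y\EE|D_I|\leq\sqrt{\chi/N}$. Summing over the nodes,
\[
\sum_y\EE|G(f)-\Gamma(f)|\leq2m\sqrt{\chi/N},
\]
and the same bound holds for $f=1$. The probability of $y$ is $|\Gamma|$, and
\[
|\Gamma|\,\Big|\frac{G(f)}{|G|}-\frac{\Gamma(f)}{|\Gamma|}\Big|\leq|G(1)-\Gamma(1)|+|G(f)-\Gamma(f)| .
\]
Taking expectations and summing over $y$ concludes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:Cut}}

Let $I_-$ and $I_+$ be the intervals to the left and to the right of $I$, and take $\nu_I:=P_{I_-}\otimes P_{I_+}$. Then $P_I\otimes\nu_I$ is the law of a chain $h$ obtained by restarting $\hat g$ at most twice. The two chains agree before the first restart. If $j$ symbols have been drawn since the last restart, then $\eta_t(\hat g,h)\leq3A(j+1)^{-a}$ by \eqref{eq:Surrogate}. Hence $\sum_t\eta_t(\hat g,h)^2\leq18A^2E_M$, and Lemma~\ref{lem:Moments}-(i) with $q=2$ applies.\hfill$\blacksquare$

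\subsection{Proof of Theorem~\ref{thm:Approximation}}\label{app:Approximation}

Let $m$ be given by Proposition~\ref{prop:Window}, and put $\epsilon:=\epsilon_M/2\leq1/2$.

\emph{Step 1: Freezing the randomness.} Run the tree filter with the laws of Lemma~\ref{lem:Cut}. Draw each particle by comparing its own uniform variable on $(0,1]$ with the cumulative sampling probabilities. Put
\[
\tilde\pi(z):=\frac1N\sum_{i=1}^N\hat g_{m+1}(z\mid\xi^i)\geq\gamma,\qquad V:=\max_z|\tilde\pi(z)-\hat\pi_m(z)|\leq1.
\]
By Theorem~\ref{thm:Tree}, we can fix the uniform variables so that $\EE_{\hat g}V\leq4|S|Me^{CE_M}N^{-1/2}$. Then $V$ is a function of the tokens alone. By \eqref{eq:Surrogate}, Lemma~\ref{lem:Moments}-(i) and the Cauchy--Schwarz inequality, $\EE_{g^x}V\leq e^{CE_M}(\EE_{\hat g}V)^{1/2}$ for every past $x$. Consequently, for some $N\leq(2M)^Ce^{CE_M}$, we have $\EE V\leq\epsilon$ under the true source.

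\emph{Step 2: A threshold circuit.} Sums and products of $k$ integers of $k$ bits, as well as comparisons, are computed exactly by threshold circuits of constant depth and size polynomial in $k$ \citep{hesse2002}. The input of our circuit is the one-hot encoding of the context.

The particles at a leaf are a function of one token, so they are given by a table with $R$ rows. At an internal node, we evaluate the model in parallel on all prefixes of the particles of the children and of their $N^2$ concatenations. Each weight $w_I$ is a quotient of products of these outputs. Clearing denominators, a constant number of further levels gives the cumulative sampling probabilities as quotients of integers with $\mathrm{poly}(N,M,\Sigma_0)$ bits. Replace each frozen uniform variable by the least quotient of this bit length that is not smaller than it. This changes no comparison, so the new particles are selected exactly.

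Each level of the tree thus takes depth $T_0+O(1)$, and so does the computation of $\tilde\pi$. Finally, partition $[0,1]^S$ into $\lceil1/\epsilon\rceil^{|S|}$ equal boxes, and let the output gates be the indicators of the box that contains $\tilde\pi$. The circuit has depth at most $CT_0\log(2M)$ and size at most $(2MR\Sigma_0)^Ce^{CE_M}$.

\emph{Step 3: The Transformer.} Assign one coordinate of $\RR^d$ to each gate. Embed the token $v$ at position $i$ as $M$ times the basis vector of the input gate $(v,i)$. In the first layer, take $W_V$ to be the identity and all other weights to be zero. Attention is then uniform, and every position receives the one-hot encoding of the whole context.

In each later layer, take $W_V=0$ and update all gates simultaneously through the identity
\[
\mathbf 1\{k\geq0\}=\sigma(k+1)-\sigma(k),\qquad k\in\ZZ,
\]
with each input gate copying itself. After $j$ such layers, all gates of depth at most $j$ hold their correct values, and they keep them. By \eqref{eq:Size}, the weights are admissible and the whole circuit is evaluated.

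\emph{Step 4: The readout.} In each box that contains a probability vector bounded below by $\gamma$, choose one such vector $\nu$. Let the column of $E_U$ for this box be the vector $\log((1-\epsilon)\nu Q+\epsilon/R)$, rounded to the grid. All other columns are zero. For the box that contains $\tilde\pi$, we have $\hat\pi_m\leq(1+(V+\epsilon)/\gamma)\nu$. Hence, for every context $w$ and token $v$,
\[
\log\frac{\hat\pi_mQ(v)}{\sT(v\mid w)}\leq\frac{V+\epsilon}{\gamma}+2\epsilon+\frac2d .
\]
Taking expectations gives $\cE(\sT)\leq\cE(\hat\pi_mQ)+C\epsilon_M\leq C\epsilon_M$.\hfill$\blacksquare$

\section{Proofs of the Results in Section~\ref{sec:Main}}

\subsection{Proof of Theorem~\ref{thm:Unified}}

Since $d\geq MR$, a member of $\cT(M,T,d)$ has at most $11Td^2$ weights, each taking $2d^2+1$ values. Its logits are bounded by $d^3$ in absolute value, so its loss on one sample lies in $[0,3d^3]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the empirical and expected losses of every member differ by at most
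\[
3d^3\sqrt{\frac{11Td^2\log(2d^2+1)+\log(2/\delta)}{2K}} .
\]
Comparing $\sT^*$ with the Transformer of Theorem~\ref{thm:Approximation} gives the claim.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:Threshold}-(i) and (ii)}

For a polynomial source, \eqref{eq:Size} can be met with $MTd\leq(2M)^Ce^{CE_M}$. If $a\geq1/2$, then $E_M\leq C\log(2M)$, and we can take $M=\lfloor\Sigma^c\rfloor$. If $a<1/2$, then $E_M\leq CM^{1-2a}$, and we can take $M=\lfloor(c\log\Sigma)^{1/(1-2a)}\rfloor$. Theorem~\ref{thm:Approximation} gives the bounds on $\cE^*$. When $K\geq\Sigma^{10}\log(2/\delta)$, the last term in Theorem~\ref{thm:Unified} is at most $C\Sigma^{-1/2}$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:Threshold}-(iii)}\label{app:Hard}

The source draws short seeds from its own past, and it weakly biases later symbols toward pseudorandom expansions of these seeds. We show that knowing the bias would improve any small predictor by more than the entropy rate of the bias. Such a predictor must be far from optimal.

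\emph{Step 1: The source.} Write $Z_t=(Z_t^1,Z_t^2,Z_t^3)$, and let all $Z_t^1$ and $Z_t^2$ be independent uniform signs. For each \emph{scale} $k\geq k_0$, where $k_0$ is large, put
\[
n_k:=2^k,\qquad\theta_k:=2^{-\lceil ak\rceil},\qquad\lambda_k:=\lfloor2^{-13}\theta_k^2n_k\rfloor,\qquad b_k:=\lceil n_k^a\rceil .
\]
Then $\lambda_k=\Theta(n_k^{1-2a})$ and $\lambda_kb_k=o(n_k)$. Take $G$ from Assumption~\ref{a:Crypto} with $q>1/(1-2a)$, and let $G_k$ consist of its first $n_k$ output bits on seeds of length $\lambda_k$. Fix a prefix-free code over $\{\pm1\}$ in which $k$ has a codeword of length $\ell_k\leq2\log_2k+1$. We make the following definitions at scale $k$.
\begin{itemize}
\item A time $t$ \emph{belongs to} $k$ if $(Z^1_t,Z^1_{t-1},\ldots)$ begins with the codeword of $k$. Each time belongs to at most one scale.
\item A time $\tau$ is a \emph{marker} if $Z^1_{\tau-k+1:\tau}=(-1,1,\ldots,1)$. This has probability $1/n_k$.
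\item Split $(\tau,\tau+\lambda_kb_k]$ into $\lambda_k$ blocks of length $b_k$. The $i$th bit of the \emph{seed} $W_\tau$ is the product of $Z_t^2$ over the times $t$ in the $i$th block that belong to $k$.
\item Let $\tau$ be the last marker strictly before $t$. The time $t$ is \emph{active} if $\lambda_kb_k<t-\tau\leq n_k$. In that case, $F_t^k$ is bit number $t-\tau$ of $G_k(W_\tau)$. Otherwise, $F_t^k:=0$.
\end{itemize}
Given the first two coordinates, let the signs $Z_t^3$ be independent with means $\sum_k\theta_kF_t^k$. We take $k_0$ so large that $\sum_k\theta_k\leq1/2$.

The source is a factor of an i.i.d.\ process, so it is stationary and ergodic. The variable $F_t^k$ is a function of the $2n_k$ symbols preceding $t$, computable in time polynomial in $n_k$. Therefore (S1) holds with $\gamma=1/16$, and (S2) holds for some $A$ because $\sum_{2n_k>j}\theta_k=O((j+1)^{-a})$. Keeping the scales with $2n_k\leq M$ gives an $M$-model of polynomial size.

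If $p=0$, this model is itself a predictor with excess loss $O(M^{-2a})$. The boxes and Steps 3--4 of \S\ref{app:Approximation} turn it into a Transformer of polynomial size. This proves the claim for $p=0$.

From now on, fix $p\in(0,1/4]$, and let $k$ be large in terms of $a$ and $p$. We drop the index $k$. Let $\sT$ be any Transformer of size at most $\Sigma$ and context length $M$, used to predict $Y_0$. Put
\[
\bar v:=\sum_{v\in\{\pm1\}^3}v^3\,\sT(v\mid Y_{-M:-1}),\qquad\Omega:=\EE\big[F_0(Y_0^3-\bar v)\big],
\]
where $v^3$ is the third coordinate of $v$.

\emph{Step 2: If $\Omega\geq\theta/16$, then $\cE(\sT)\geq2^{-13}\theta^2$.} With $\zeta:=\theta/128$, the formula
\[
\sT'(v):=\sT(v\mid Y_{-M:-1})\big(1+\zeta F_0(v^3-\bar v)\big)
\]
defines a probability distribution. Since $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$,
\[
H(Y_0\mid Y_{-M:-1},F_0)\leq-\EE\log\sT'(Y_0)\leq H_\infty+\cE(\sT)-\zeta\Omega+4\zeta^2\leq H_\infty+\cE(\sT)-2^{-12}\theta^2 .
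\]
The sequence $F_{1:r}$ is determined by the markers in $[1-n,r]$ and their seeds. Hence its entropy rate is at most $(\log(en)+\lambda\log2)/n$, which is at most $2^{-13}\theta^2$ for large $k$. Dividing $H(Y_{1:r})\leq H(F_{1:r})+H(Y_{1:r}\mid F_{1:r})$ by $r$ and letting $r\to\infty$, we get
\[
H_\infty\leq2^{-13}\theta^2+H(Y_0\mid Y_{-M:-1},F_0).
\]
The two displays prove the claim.

\emph{Step 3: Noise masks the seed.} Let $\tau$ be the last marker before time $0$. For a string $s\in\{\pm1\}^n$, consider the experiment in which $G_k(W_\tau)$ is replaced by $s$ and all other rules are unchanged. Let $\Omega(s)$ be the value of $\Omega$ in this experiment. We claim that, for a uniform seed $U$,
\begin{equation}\label{eq:Real}
\EE\,\Omega(G_k(U))=\Omega+o(\theta).
\end{equation}

Realize the noise on the second coordinate as follows: with probability $2p$, a time is \emph{erased} and the output is a fresh uniform sign. Any $b$ consecutive times include $\lfloor b/\ell_k\rfloor$ times that are $\ell_k$ apart. Each of these, independently, is erased and belongs to $k$ with probability at least $p/k^2$. So, outside an event of probability
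\[
n\exp\big(-pk^{-2}\lfloor b/\ell_k\rfloor\big)=o(\theta),
\]
every interval of $b$ times in $[-n,-1]$ contains such a time.

If time $0$ is not active, then $F_0=0$ in both experiments. Otherwise, outside the exceptional event, select the first such time in each of the $\lambda$ blocks after $\tau$. This selection depends only on $Z^1$ and the erasures. Condition on these, and on all $Z^2_t$ except the selected ones. Then $W_\tau$ is uniform. The selected signs are not observed, and they enter no seed of another scale. They also enter no earlier seed of scale $k$ that is ever used: if a marker $\tau'<\tau$ is followed by an active time of its own, then $\tau'+\lambda b<\tau$. Thus they affect $(Y_{\leq0},F_0)$ only through $W_\tau$. Replacing $W_\tau$ by $U$ does not change the conditional law, which proves \eqref{eq:Real}.

\emph{Step 4: A uniform string.} Let $s$ be uniform. If time $0$ is active, then $F_0=s_{-\tau}$ is a fresh sign, independent of the context and of the other scales. Hence
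\[
\EE\,\Omega(s)=(1-2p)\,\theta\,\Pr(0\text{ is active}).
\]
Two marker patterns cannot overlap, so two given times are both markers with probability at most $n^{-2}$. By Bonferroni's inequality, $[-n,-1]$ contains a marker with probability at least $1/2$. The interval $[-\lambda b,-1]$ contains one with probability $o(1)$. For large $k$, we conclude that
\begin{equation}\label{eq:Ideal}
\EE\,\Omega(s)\geq\theta/8 .
\end{equation}

\emph{Step 5: The distinguisher.} On input $s$, simulate the experiment of Step 3 on $[-M,0]$, and accept with probability $\frac12+\frac14F_0(Y_0^3-\bar v)$. We check that a circuit of size $(n\Sigma)^C$ does this up to an error $o(\theta)$. The scales $j$ with $n_j>(Mn)^{2/a}$ can be dropped, since they change the $M+1$ symbols with total probability $O(n^{-2})$. The remaining scales and the channel are simulated in size $\mathrm{poly}(M,n)$, with $p$ rounded to $O(\log(Mn))$ bits. Each layer of $\sT$, and its readout, is $d^{O(1)}$-Lipschitz in the maximum norm on the clipped states. So $\bar v$ is computed to accuracy $1/n$ in size $\mathrm{poly}(\Sigma,\log n)$.

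Suppose that $\cE(\sT)<2^{-13}\theta^2$. Then $\Omega<\theta/16$ by Step 2. By \eqref{eq:Real} and \eqref{eq:Ideal}, the circuit distinguishes $G_k(U)$ from a uniform string with advantage at least $\theta/64-o(\theta)\geq\theta/100$. Its random bits can be fixed without reducing this advantage. All error terms above are uniform in $\sT$.

\emph{Step 6: Choosing the scale.} Assume (H1), and fix $r\geq1$. Given a large $\Sigma$, take the least $k$ with $n_k^r\geq\Sigma$. The distinguisher would have size and inverse advantage polynomial in $\lambda_k$, which is impossible. Hence
\[
\cE^*(\Sigma)\geq2^{-13}\theta_k^2\geq c\,\Sigma^{-2a/r}.
\]
Since $r$ is arbitrary, $\cE^*(\Sigma)\geq\Sigma^{-o(1)}$.

Assume (H2), and take the least $k$ with $\lambda_k\geq C'\log\Sigma$, where $C'$ is a large constant. For large $\Sigma$, we have $(n_k\Sigma)^C\leq2^{c\lambda_k}$ and $\theta_k/100\geq2^{-c\lambda_k}$, so the distinguisher again cannot exist. Since $n_k=\Theta((\log\Sigma)^{1/(1-2a)})$,
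\[
\cE^*(\Sigma)\geq2^{-13}\theta_k^2\geq c\,(\log\Sigma)^{-2a/(1-2a)}.
\]
Part (ii) gives the matching upper bound.\hfill$\blacksquare$

\end{document}
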